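# Worst-Case Strength of Lower Bounds for the Facility Location Problem with Clients' Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much valid inequalities can raise the linear programming bound for the uncapacitated facility location problem with strict clients' preferences. It is assumed that serving a client from a facility never costs more than $\kappa$ times as much as serving it from a less preferred one. It is shown that the clique bounds of Vasil'ev, Klimentova, and Kochetov exceed the basic bound by a factor of at most $\max\{2,\kappa\}$, and that this factor is exact. Adding all odd-hole inequalities does not change it. The clique bounds are then embedded in a hierarchy that ends at the integer optimum. Its level $r$ includes all valid set packing inequalities with nonnegative integer coefficients and right-hand side at most $r$, and all valid inequalities on $r$ clients. The worst-case factor at level $r$ is proved to lie between $\max\{\kappa,\Omega(\sqrt r)\}$ and $\max\{\kappa,O(\sqrt{r\ln(er)})\}$, regardless of the numbers of clients and facilities.

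**Keywords:** facility location with preferences, valid inequalities, clique inequalities, lower bounds, worst-case analysis.

## INTRODUCTION

In the location problem considered here, a firm decides which facilities to open and pays for opening them and for serving the clients. It does not control the assignment: each client goes to the open facility that it ranks highest. The model goes back to [1]. When the rankings follow the service costs, it becomes the simple facility location problem. The connection of such problems with pseudo-Boolean functions is treated in [2].

Exact methods depend on the quality of the linear relaxation, and successively stronger relaxations were given in [3, 4]. In [5], Vasil'ev, Klimentova, and Kochetov compared eight lower bounds $LB_1,\dots,LB_8$. The last two use the clique inequalities of a set packing relaxation, and $LB_8$ dominates the other seven. Those authors suggested going further with other set packing inequalities, such as odd holes [6] and wheels [7].

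A branch-and-cut method was subsequently developed in [8], and new facets were found in [9]. Related formulations were studied for closest assignment constraints [10], capacitated facilities [11], and assortment optimization [12]. In this literature, formulations are compared mainly by dominance, by facet properties, and by experiment. We know of no earlier worst-case estimate of the gain from the cuts of [5].

The worst-case gain from a family of cuts was studied by Goemans [13], who showed, for example, that comb inequalities raise the subtour bound for the graphical traveling salesman problem by a factor of at most $10/9$. Estimates of a similar kind exist for aggregation cuts in packing and covering programs [14] and for sparse cuts in sparse programs [15]. The formulations of [5] mix packing and covering constraints, and a single clique can involve arbitrarily many clients.

We find the exact worst-case gain for $LB_7$ and $LB_8$. If the preferences follow the costs, these bounds can come arbitrarily close to $2LB_1$ but never exceed it, even after all odd-hole inequalities are added. We then allow every valid inequality in which at most $r$ of the assignment variables can equal one simultaneously, with no restriction on the size of its support or its coefficients. For the same instances, the worst-case gain is of order $\sqrt r$, up to a factor of order $\sqrt{\ln(er)}$. Both upper estimates hold instance by instance, and both extend to preferences that disagree with the costs by a factor $\kappa$.

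Several ingredients are classical. Truncated powers are the basic multiply monotone functions [16]; for the corresponding set functions, see [17]. Our counting arguments are of Turán type (cf. [18]). The gluing of distributions along a tree decomposition is standard (cf. [19]). Branching that removes a fixed share of the terms recalls the protocol of Yannakakis [20], and linearized squares are familiar from [21].

Section 1 introduces the hierarchy and a transformation of fractional solutions. Section 2 deals with cliques, odd holes, and wheels. Section 3 treats the whole hierarchy. The last section lists what remains open.

## 1. STATEMENT OF THE PROBLEM

Let $I=\{1,\dots,m\}$ be the facilities and $J=\{1,\dots,n\}$ the clients. Opening facility $i$ costs $f_i\ge0$, and serving client $j$ from it costs $c_{ij}\ge0$. Every client orders $I$ strictly. We write $S_{ij}$ and $T_{ij}$ for the sets of facilities that client $j$ ranks above and below $i$, respectively. We also write $y(S)=\sum_{i\in S}y_i$ and $t_+=\max\{t,0\}$.

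The problem is to find 0–1 vectors $x,y$ attaining

$$\min\ \sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}+\sum_{i\in I}f_iy_i \tag{1}$$

subject to

$$y_k+x_{ij}\le1,\quad k\in S_{ij},\ i\in I,\ j\in J, \tag{2}$$

$$\sum_{i\in I}x_{ij}=1,\quad j\in J, \tag{3}$$

$$0\le x_{ij}\le y_i\le1,\quad i\in I,\ j\in J. \tag{4}$$

Its optimum is Opt, and the value of its linear relaxation is $LB_1$. Dropping (2) from the relaxation gives the classical bound $LB_0\le LB_1$. A *feasible solution* always means an integer one, and an inequality is *valid* if all feasible solutions satisfy it.

Feasible solutions correspond to nonempty sets $Y\subseteq I$ of open facilities. Let $Z_S(Y)=1$ if $Y\cap S=\emptyset$, and $Z_S(Y)=0$ otherwise. For $i\notin S$, put $E_{i,S}=Z_S-Z_{S\cup\{i\}}$. This is the indicator that $i$ is open and all of $S$ is closed. Thus $x_{ij}=E_{i,S_{ij}}(Y)$ and $y_i=E_{i,\emptyset}(Y)$. By Möbius inversion, every function $h$ on the subsets of $I$ has a unique expansion $h=\sum_Sh_SZ_S$.

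### 1.1. A Hierarchy of Lower Bounds

The following valid inequalities come from [4]:

$$\sum_{k\in T_{ij_1}}x_{kj_1}+\sum_{k\in T_{ij_2}\cap S_{ij_1}}x_{kj_2}+y_i\le1, \tag{5}$$

$$x_{ij_1}\le x_{ij_2}\quad\text{if } S_{ij_2}\subseteq S_{ij_1}. \tag{6}$$

Join two variables by an edge if they occur together in some inequality (5). The bound $LB_7$ of [5] is the minimum of (1) under (3), (4), (6), and all clique inequalities of this graph. The bound $LB_8$ is defined in the same way from a larger graph. Both graphs are subgraphs of the *conflict graph*. Its vertices are $x_{ij}$, $y_i$, and $1-y_i$, and two of them are adjacent if no feasible solution makes both equal to one.

**Definition 1.** Consider a valid inequality

$$\sum_{i\in I}\sum_{j\in J}a_{ij}x_{ij}+\sum_{i\in I}b_iy_i\le\beta, \tag{7}$$

where $a_{ij}\ge0$ and $b_i,\beta$ are arbitrary reals. Its *width* is the largest number of variables $x_{ij}$ with $a_{ij}>0$ that equal one in a single feasible solution. For an integer $r\ge1$, let $LB(r)$ be the minimum of (1) under (3), (4), and all valid inequalities of width at most $r$.

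The width is at most $r$ for any valid inequality with nonnegative integer coefficients on $x_{ij}$, $y_i$, $1-y_i$ and right-hand side at most $r$. The same holds for arbitrary nonnegative coefficients if the support has stability number at most $r$ in the conflict graph. After adding multiples of (3), it also holds for every valid inequality that contains assignment variables of at most $r$ clients.

In particular, clique inequalities have width at most one. So does (6), when written as $x_{ij_1}+\sum_{k\ne i}x_{kj_2}\le1$. Hence,

$$LB_7\le LB_8\le LB(1)\le LB(2)\le\dots\le LB(n)=\mathrm{Opt}.$$

**Definition 2.** Let $\kappa\ge1$. An instance is *$\kappa$-consistent* if $c_{kj}\le\kappa c_{ij}$ whenever $k\in S_{ij}$. The *strength* $\rho_\kappa(LB)$ of a bound $LB$ is the supremum of $LB/LB_1$ over all $\kappa$-consistent instances with $LB_1>0$.

The case $\kappa=1$ is the simple facility location problem, with ties broken in any way. Every instance with positive service costs is $\kappa$-consistent for some $\kappa$.

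### 1.2. Transformation of a Fractional Solution

Fix a point $(x,y)$ attaining $LB_0$, and note that $y(I)\ge1$. Let $\psi$ be a convex nonincreasing function on $[0,\infty)$ with $\psi(0)=1$ and $\psi(t)=0$ for $t\ge1$. Define a linear functional and a new point by

$$\langle h\rangle=\sum_Sh_S\,\psi(y(S)),\qquad \hat x_{ij}=\langle E_{i,S_{ij}}\rangle,\qquad \hat y_i=\langle E_{i,\emptyset}\rangle. \tag{8}$$

**Lemma 1.** *The point $(\hat x,\hat y)$ satisfies (3) and (4). If $\psi'(0)=-\lambda$ and the instance is $\kappa$-consistent, its cost is at most $\max\{\lambda,\kappa\}LB_0$.*

**Proof.** We have $\hat x_{ij}=\psi(y(S_{ij}))-\psi(y(S_{ij})+y_i)$ and $\hat y_i=1-\psi(y_i)$. The sum in (3) telescopes to $\psi(0)-\psi(y(I))=1$. Monotonicity and convexity give (4) and $\hat y_i\le\lambda y_i$.

Convexity also gives $\psi(t)\le(1-t)_+$, so

$$\sum_{k\notin S_{ij}}\hat x_{kj}=\psi(y(S_{ij}))\le(1-y(S_{ij}))_+\le\sum_{k\notin S_{ij}}x_{kj}.$$

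Put $c'_{ij}=\min\{c_{kj}:k\notin S_{ij}\}$. These numbers do not decrease along the list of client $j$, and $c'_{ij}\le c_{ij}\le\kappa c'_{ij}$. Summation by parts yields

$$\sum_ic_{ij}\hat x_{ij}\le\kappa\sum_ic'_{ij}\hat x_{ij}\le\kappa\sum_ic'_{ij}x_{ij}\le\kappa\sum_ic_{ij}x_{ij}.\qquad\square$$

It remains to choose $\psi$ so that the new point satisfies the cuts. An inequality (7) with $\beta<0$ already follows from (3) and (4). Indeed, the solution $Y=\{i\}$ gives $b_i+\sum_ja_{ij}\le\beta$, so the left-hand side of (7) is at most $\beta y(I)\le\beta$.

We therefore assume that $\beta\ge0$. Then the *slack*

$$h=\beta-\sum_ib_iE_{i,\emptyset}-\sum_{i,j}a_{ij}E_{i,S_{ij}}$$

is nonnegative on all subsets of $I$, including the empty one. The point $(\hat x,\hat y)$ satisfies (7) exactly when $\langle h\rangle\ge0$.

## 2. CLIQUE AND ODD-HOLE INEQUALITIES

### 2.1. Upper Estimates

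**Theorem 1.** *For every $\kappa$-consistent instance, $LB(1)\le\max\{2,\kappa\}LB_0$.*

**Proof.** Take $\psi(t)=(1-t)_+^2$. By Lemma 1, it suffices to check the inequalities of width at most one.

1. Let $K\subseteq I$, and let sets $S_i\not\ni i$ be given for $i\in K$. Suppose that $i\in S_k$ or $k\in S_i$ for all distinct $i,k\in K$. We claim that

$$\sum_{i\in K}\langle E_{i,S_i}\rangle\le1. \tag{9}$$

Put $t_i=\min\{y_i,(1-y(S_i))_+\}$ and $t=\sum_{i\in K}t_i$. Then

$$\langle E_{i,S_i}\rangle=2t_i-2t_iy(S_i)-t_i^2.$$

The assumption on the sets gives $\sum_it_iy(S_i)\ge\sum_{i<k}t_it_k$. Hence, the sum in (9) is at most $2t-t^2\le1$. This argument works for any nonnegative vector $y$.

2. Let (7) have width at most one. The solutions $Y=\{i\}$ show that each facility $i$ has at most one positive coefficient $a_{ij}$. Let $K$ be the set of facilities that have one. For $i\in K$, denote this coefficient by $a_i$, the set $S_{ij}$ by $S_i$, and the value $\hat x_{ij}$ by $e_i$. The solutions $Y=\{i,k\}$ show that the sets $S_i$ satisfy the assumption of part 1.

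Put $P=\{k:b_k>0\}$ and $\sigma=\beta-b(P)$. From $h(P)\ge0$ we get $\sigma\ge0$. From $h(\{i\}\cup(P\setminus S_i))\ge0$ we get

$$a_i\le\sigma+b(P\cap S_i)+(-b_i)_+,\quad i\in K.$$

By (9), $\sum_{i\in K}e_i\le1$. Applying (9) to the pair $(k,\emptyset)$ together with the pairs $(i,S_i)$ for which $k\in S_i$ gives $\sum_{i:\,k\in S_i}e_i\le1-\hat y_k$. Finally, $e_i\le\hat y_i$. Therefore,

$$\sum_{i\in K}a_ie_i\le\sigma+\sum_{k\in P}b_k(1-\hat y_k)+\sum_{i\in I}(-b_i)_+\hat y_i=\beta-\sum_{i\in I}b_i\hat y_i.\qquad\square$$

Odd holes and wheels can have arbitrarily large width, but their treewidth is small. It is two for a cycle and at most three for a subdivided wheel with one hub.

**Theorem 2.** *Let $d\ge2$ be an integer. Add to the relaxation defining $LB(1)$ all inequalities valid for the stable set polytopes of the subgraphs of the conflict graph that have treewidth at most $d$. For a $\kappa$-consistent instance, the resulting bound is at most $\max\{d,\kappa\}LB_0$.*

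**Proof.** Take $\psi(t)=(1-t)_+^d$. For $d\ge3$, this function is proportional to $\int_0^1(s-t)_+^2(1-s)^{d-3}ds$, so it is an average of the functions $(1-t/s)_+^2$. Thus (9), and with it part 2 of the preceding proof, remains true.

For disjoint sets $A,S$ with $|A|\le d+1$,

$$\Big\langle Z_S\prod_{i\in A}(1-Z_{\{i\}})\Big\rangle=\sum_{R\subseteq A}(-1)^{|R|}\psi(y(S)+y(R))\ge0, \tag{10}$$

because $(-1)^s\psi^{(s)}$ is nonnegative and nonincreasing for $0\le s\le d$.

Let $U$ be a set of at most $d+1$ vertices of the conflict graph. For $z\in\{0,1\}^U$, let $p_U(z)$ be the value of $\langle\cdot\rangle$ on the indicator that these vertices take the values $z$. The value of $x_{ij}$ can be found by scanning the list of client $j$ up to the first open facility. The value of $y_i$ can be found by inspecting $i$. So the values on $U$ are determined by a decision tree that meets at most $d+1$ open facilities on each path. By (10), $p_U(z)\ge0$.

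By linearity, the $p_U$ are probability distributions with consistent marginals. The product of two adjacent vertices vanishes on all nonempty $Y$, and $\langle Z_I\rangle=0$. Hence, two adjacent vertices both equal one with probability zero.

Now take a rooted tree decomposition of a subgraph, with bags of size at most $d+1$. Sample the root bag from its distribution. Sample each further bag conditionally on its intersection with its parent. This produces a random stable set whose mean is given by $(\hat x,\hat y,1-\hat y)$. All the added inequalities therefore hold, and Lemma 1 applies. $\square$

### 2.2. Exactness of the Estimate

In the examples for Theorems 3 and 5, there is one client for each of the $n=m!$ orders on $I$. All opening costs are equal, and $c_{ij}$ depends only on $|S_{ij}|$. The relaxations defining $LB_7$ and $LB(r)$ are then invariant under permutations of $I$. By averaging, each has a *symmetric* optimal point:

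$$y_i=\eta,\qquad x_{ij}=\alpha_{|S_{ij}|},\qquad 0\le\alpha_t\le\eta,\qquad \sum_{t=0}^{m-1}\alpha_t=1.$$

**Theorem 3.** *For every $\kappa\ge1$,*

$$\rho_\kappa(LB_7)=\rho_\kappa(LB_8)=\rho_\kappa(LB(1))=\max\{2,\kappa\}.$$

*The strength stays the same if all odd-hole inequalities are added.*

**Proof.** In view of Theorems 1 and 2, only the lower estimates for $LB_7$ are needed. Let $m\ge4$.

1. Put $f_i=0$. Let $c_{ij}=1$ for the last two facilities of client $j$, and $c_{ij}=\kappa$ for the others. Setting all $y_i=1/2$ and splitting each client equally between its last two facilities shows that $LB_1=n$. At a symmetric point, (6) gives $\alpha_0\ge\dots\ge\alpha_{m-1}$. Hence, $LB_7\ge\kappa(1-2/m)n$, and $\rho_\kappa(LB_7)\ge\kappa$.

2. Put $f_i=1$. Let $c_{ij}=1$ for the last facility of client $j$, and $c_{ij}=0$ for the others. This instance is 1-consistent. Setting all $y_i=1/(m-1)$ and splitting each client equally among its first $m-1$ facilities shows that $LB_1\le m/(m-1)$.

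Fix $1\le t\le m-3$ and let $P=\{1,\dots,t\}$. Define

$$R_{t+1}=P\cup\{t+3\},\qquad R_{t+2}=P\cup\{t+1\},\qquad R_{t+3}=P\cup\{t+2\},$$

and $R_i=\{1,\dots,i-1\}$ for every other $i\ge2$. For each $i\ge2$, choose a client $j(i)$ with $S_{i,j(i)}=R_i$ who ranks facility 1 immediately above $i$.

Any two distinct facilities $i,k\ge2$ can be named so that $k\in R_i$. Then $i\in T_{1,j(i)}$ and $k\in T_{1,j(k)}\cap S_{1,j(i)}$. Thus $x_{i,j(i)}$, $x_{k,j(k)}$, and $y_1$ occur in one inequality (5). It follows that

$$y_1+\sum_{i\ge2}x_{i,j(i)}\le1$$

is one of the clique inequalities defining $LB_7$. At a symmetric point, it reads

$$\eta+(1-\alpha_0)-\alpha_t+2\alpha_{t+1}-\alpha_{t+2}\le1.$$

Since $\eta\ge\alpha_0$, the sequence $\alpha_1,\dots,\alpha_{m-1}$ is convex. Consequently,

$$1\le\alpha_0+\frac{m-1}{2}(\alpha_1+\alpha_{m-1})\le\frac{m+1}{2}(\eta+\alpha_{m-1}).$$

So $LB_7=m\eta+n\alpha_{m-1}\ge2m/(m+1)$. This gives $LB_7/LB_1\ge2(m-1)/(m+1)$, which tends to 2. $\square$

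## 3. INEQUALITIES OF BOUNDED WIDTH

Fix $r\ge1$ and put

$$D=\sqrt{r\ln(er)},\qquad\delta=D/r,\qquad\lambda=3200D,\qquad N=\lceil9\sqrt r\,\rceil.$$

Note that $\sqrt r\le D\le r$, $\delta\le1$, and $e^{\delta D}=er$. Let $\varphi(u)=e^{-\lambda/u}$ for $u>0$ and $\varphi(u)=0$ for $u\le0$. This function is infinitely differentiable. We will use (8) with $\psi(t)=\varphi(1-t)/\varphi(1)$.

The inequality $\langle h\rangle\ge0$ is proved by branching on facilities. Each branch that opens facilities raises the order of the derivative of $\varphi$ by one, and only about $\lambda/u$ derivatives are known to be positive at $u$. We show that many facilities can be opened at the price of one derivative, and that this makes the total weight of the remaining ones fall quickly. Once that weight is small, a Taylor expansion finishes the proof.

### 3.1. Branching

**Lemma 2.** *If $u>0$ and $k\ge0$ is an integer with $ku\le\lambda/5$, then $\varphi^{(k)}(u)>0$ and*

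$$|\varphi^{(s)}(u)|\le\varphi^{(k)}(u)\prod_{t=k}^{s-1}\frac{\lambda+3tu}{u^2},\quad s\ge k.$$

**Proof.** Write $d_t=\varphi^{(t)}(u)$. Differentiating $u^2\varphi'=\lambda\varphi$ gives

$$u^2d_{t+1}=(\lambda-2tu)d_t-t(t-1)d_{t-1}. \tag{11}$$

As long as $tu\le\lambda/5$, we have $d_t>0$ and $\lambda/2\le u^2d_{t+1}/d_t\le\lambda$. This is clear for $t=0$. If it holds for $t-1$, then (11) gives

$$\lambda\ge u^2d_{t+1}/d_t\ge\lambda-2tu-2t^2u^2/\lambda\ge\lambda(1-2/5-2/25)>\lambda/2.$$

Let $M_s$ be the claimed bound on $|d_s|$. We have just verified it for $s=k$ and $s=k+1$. For $s\ge k+1$, its definition implies $(s-1)M_{s-1}\le uM_s$. By (11) and induction,

$$u^2|d_{s+1}|\le(\lambda+2su)M_s+suM_s=u^2M_{s+1}.\qquad\square$$

We need a class of slacks that is preserved when facilities are fixed.

**Definition 3.** An *$r$-form* on a finite set $\Omega$ is a nonnegative function on the subsets of $\Omega$, together with a representation

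$$h=\beta-\sum_{i\in\Omega}b_iE_{i,\emptyset}-\sum_{v\in V}a_vE_{i_v,S_v}-\sum_{v\in V_0}a_vZ_{S_v}. \tag{12}$$

Here $V$ and $V_0$ are disjoint finite index sets and all $a_v>0$. For each $Y\subseteq\Omega$, at most $r$ of the indicators indexed by $V\cup V_0$ may equal one at $Y$. The *multiplicity* of $i$ is $w_i=|\{v\in V:i_v=i\}|$. A set $B\subseteq\Omega$ is *free* if no $v\in V$ has both $i_v\in B$ and $S_v\cap B\ne\emptyset$.

The slack of an inequality of width at most $r$ is an $r$-form with $V_0=\emptyset$. Taking $Y=\{i\}$ and $Y=\emptyset$ shows that $w_i\le r$ and $|V_0|\le r$. Every singleton is free.

*Opening* a free set $B$ produces the function $h^B(Y)=h(Y\cup B)$ on $\Omega\setminus B$. The terms with $S_v\cap B\ne\emptyset$ disappear, and the terms of $V$ with $i_v\in B$ move to $V_0$. *Closing* a facility $i$ restricts $h$ to the subsets of $\Omega\setminus\{i\}$. The terms of $V$ with $i_v=i$ disappear, and $i$ is removed from all sets $S_v$. Both operations give $r$-forms, and neither increases a multiplicity.

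For weights $y_i\ge0$, define

$$\Lambda_k(h,y,u)=\sum_{S\subseteq\Omega}h_S\,\varphi^{(k)}(u-y(S)).$$

This quantity vanishes for $u\le0$. It does not change when a facility of zero weight is closed. In Lemmas 3–6, $h$ is an $r$-form and all weights are positive.

**Lemma 3.** *Let $u>0$ and $(k+2)u\le\lambda/5$. Let $B\ne\emptyset$ be free, with incidence vector $\mathbf 1_B$, and let $\tau=\min_{i\in B}y_i$. Then*

$$\Lambda_k(h,y,u)\ge\Lambda_k(h,y-\tau\mathbf 1_B,u-\tau)+\int_0^\tau\Lambda_{k+1}(h^B,y,u-t)\,dt. \tag{13}$$

**Proof.** For $0\le t\le\tau$, put

$$y^t=y-t\mathbf 1_B,\qquad G(t)=\Lambda_k(h,y^t,u-t),\qquad F(S)=\varphi^{(k+1)}(u-t-y^t(S)).$$

By Lemma 2, $F$ is nonnegative and does not increase when $S$ grows. We have $-G'(t)=\sum_Sh_S(1-|S\cap B|)F(S)$ and $h^B=\sum_{S\cap B=\emptyset}h_SZ_S$. Therefore,

$$-G'(t)-\Lambda_{k+1}(h^B,y,u-t)=-\sum_Sh_S\,(|S\cap B|-1)_+F(S).$$

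We examine the contribution of each term of (12) to the right-hand side. The constant and the terms $b_iE_{i,\emptyset}$ contribute zero. A term of $V_0$ contributes $a_v(|S_v\cap B|-1)_+F(S_v)\ge0$. A term of $V$ with $i_v\in B$ contributes zero, because $B$ is free. A term of $V$ with $i_v\notin B$ contributes

$$a_v(|S_v\cap B|-1)_+\big(F(S_v)-F(S_v\cup\{i_v\})\big)\ge0.$$

Integration over $[0,\tau]$ gives (13). $\square$

### 3.2. Choice of the Free Set

For $H\subseteq\Omega$, put

$$W_H=\sum_{i\in H}w_iy_i,\qquad Q_H=\sum_{v\in V:\ i_v\in H}y_{i_v}\,y\big((S_v\cup\{i_v\})\cap H\big).$$

**Lemma 4.** *For every $H\subseteq\Omega$, $W_H^2\le4rQ_H$.*

**Proof.** We may assume that $W_H>0$, and then $Q_H>0$. Form $Y\subseteq H$ by including each $i\in H$ independently with probability $1-e^{-\theta y_i}$. Let $v\in V$ have $i_v\in H$, and put $\sigma_v=y((S_v\cup\{i_v\})\cap H)$. The probability that $E_{i_v,S_v}(Y)=1$ is

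$$(e^{\theta y_{i_v}}-1)e^{-\theta\sigma_v}\ge\theta y_{i_v}(1-\theta\sigma_v).$$

Summing over $v$ gives $r\ge\theta W_H-\theta^2Q_H$. Take $\theta=W_H/(2Q_H)$. $\square$

Progress is measured by the potential

$$\Pi(h,y)=\sum_{i\in\Omega}\pi_i,\qquad\pi_i=y_i(w_i+1)e^{\delta\min\{w_i,D\}}.$$

It is nondecreasing in the weights and the multiplicities, and

$$y(\Omega)\le\Pi(h,y)\le er\,(W_\Omega+y(\Omega)). \tag{14}$$

**Lemma 5.** *If $\Omega\ne\emptyset$, there is a nonempty free set $B$ with $\Pi(h^B,y)\le(1-\delta/16)\Pi(h,y)$.*

**Proof.** Write $\Pi=\Pi(h,y)$ and $H=\{i:w_i>D\}$.

(i) Suppose that $\pi(H)\ge\Pi/2$. Since $w_i>D\ge1$ on $H$, we have $\Pi\le2er(W_H+y(H))\le4erW_H$. For $i\in H$, let $R_i$ be the sum of $y_{i_v}$ over all $v\in V$ with $i_v\in H$ and $i\in S_v\cup\{i_v\}$. Then $\sum_{i\in H}y_iR_i=Q_H$. By Lemma 4, some $i\in H$ satisfies

$$R_i\ge\frac{W_H^2}{4r\,y(H)}\ge\frac{\delta W_H}{4}.$$

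Opening $B=\{i\}$ removes from $V$ every term counted in $R_i$. For any facility $i'$, we have $\pi_{i'}\le er\,y_{i'}(w_{i'}+1)$ both before and after the opening, with equality on $H$ before it. So the potential falls by at least $erR_i\ge\delta\Pi/16$.

(ii) Suppose that $\pi(\Omega\setminus H)>\Pi/2$. On $\Omega\setminus H$, draw an arc from $i$ to $i'$ if $i\in S_v$ for some $v\in V$ with $i_v=i'$. We use a folklore greedy argument.

In any nonempty induced subgraph, some vertex has out-neighbors of total $\pi$-weight at least that of its in-neighbors. Indeed, the differences of these two weights, multiplied by $\pi_i$, sum to zero over the vertices $i$. Put such a vertex into $B$, delete it with all its neighbors, and repeat until no vertex remains.

The set $B$ spans no arc, so it is free. At each step, the chosen vertex and its out-neighbors carry at least half of the deleted weight. Hence, $B$ and its out-neighbors have total $\pi$-weight at least $\Pi/4$.

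When $B$ is opened, its own contribution to the potential vanishes. Each out-neighbor has multiplicity at most $D$ and loses at least one unit of it. Its contribution is thus multiplied by at most $e^{-\delta}\le1-\delta/2$. The potential falls by at least $\delta\Pi/8$. $\square$

### 3.3. The Case of a Small Total Weight

**Lemma 6.** *If $0<u\le1$, $(k+N)u\le\lambda/5$, and $y(\Omega)\le u^2/(104\lambda)$, then $\Lambda_k(h,y,u)\ge0$.*

**Proof.** Put $L=y(\Omega)$. If $\Omega$ is empty, the value is $h(\emptyset)\varphi^{(k)}(u)\ge0$. Otherwise, let $\xi_1,\xi_2,\dots$ be independent random facilities, each equal to $i$ with probability $y_i/L$. Define

$$\mu_s=\mathbb E\,h(\{\xi_1,\dots,\xi_s\})=\sum_Sh_S(1-y(S)/L)^s.$$

These numbers are nonnegative and bounded.

1. We first show that

$$\mu_s\le6\mu_{s-1}+6\mu_{s-2}+2\mu_{s-3},\quad s>N. \tag{15}$$

Fix $\xi_1,\dots,\xi_s$. Call $\{t\le s:\xi_t\in S\}$ the *trace* of $S$. Let $C_T$ be the sum of $h_S$ over all $S$ with trace $T$.

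If $v\in V$ and $i_v$ is not among the $\xi_t$, then $S_v$ and $S_v\cup\{i_v\}$ have the same trace, so this term cancels. At most $rs$ terms of $V$ remain, and each involves two traces. The other terms of (12) involve at most $1+s+r$ traces. Thus at most $1+s+r+2rs\le4rs$ of the numbers $C_T$ are nonzero. Since $s-2\ge7\sqrt r$, we have $\binom s3\ge8rs$. So $C_T=0$ for at least half of the triples $T$.

For $R\subseteq\{1,\dots,s\}$, put $g(R)=h(\{\xi_t:t\le s,\ t\notin R\})\ge0$. Then $g(R)=\sum_{T\subseteq R}C_T$, and hence $C_T=\sum_{R\subseteq T}(-1)^{|T\setminus R|}g(R)$. If $C_T=0$, it follows that

$$g(\emptyset)\le\sum_{\emptyset\ne R\subseteq T}g(R).$$

The average of the right-hand side over all triples is therefore at least $g(\emptyset)/2$. Taking expectations gives (15).

2. Put $u_0=u-L$, so that $u_0\ge u/2>L$. The Taylor series of $\varphi^{(k)}$ at $u_0$ converges to it within distance $u_0$. Since $u-y(S)=u_0+L(1-y(S)/L)$,

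$$\Lambda_k(h,y,u)=\sum_{s\ge0}p_s\mu_s,\qquad p_s=\varphi^{(k+s)}(u_0)\frac{L^s}{s!}.$$

For all $s\ge0$,

$$\frac{L\,(\lambda+3(k+s)u_0)}{(s+1)u_0^2}\le\frac{2\lambda L}{u_0^2}\le\frac1{13}.$$

Put $q_s=p_s$ for $s\le N$, and $q_s=13^{N-s}p_N$ for $s>N$. Lemma 2, applied at $u_0$ to the orders $k,\dots,k+N$, gives $q_s>0$, $q_{s+1}\le q_s/13$, and $|p_s|\le q_s$ for all $s$. By (15),

$$\sum_{s>N}q_s\mu_s\le\Big(\frac6{13}+\frac6{13^2}+\frac2{13^3}\Big)\sum_{s\ge0}q_s\mu_s\le\frac12\sum_{s\ge0}q_s\mu_s.$$

Therefore, $\sum_sp_s\mu_s\ge\sum_{s\le N}q_s\mu_s-\sum_{s>N}q_s\mu_s\ge0$. $\square$

### 3.4. Strength of the Hierarchy

**Theorem 4.** *For every $r\ge1$ and every $\kappa$-consistent instance,*

$$LB(r)\le\max\big\{\kappa,\ 3200\sqrt{r\ln(er)}\,\big\}\,LB_0.$$

**Proof.** 1. Let $h$ be an $r$-form with positive weights $y$, let $k\ge0$, and let $0<u\le1$. We claim that $\Lambda_k(h,y,u)\ge0$ provided that

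$$(k-1)u\le\lambda/10\quad\text{and}\quad\begin{cases}W_\Omega\le8r&\text{if }k=0,\\ \Pi(h,y)\le50r^2e^{-k\delta/16}&\text{if }k\ge1.\end{cases} \tag{16}$$

Since $N+1\le11\sqrt r\le\lambda/10$, these conditions imply $(k+N)u\le\lambda/5$. We argue by induction on $|\Omega|$. For $\Omega=\emptyset$, Lemma 6 applies. For nonempty $\Omega$, there are two possibilities.

(i) Let $ku\ge\lambda/10$. Then $k\ge1$ and $k\delta/16\ge20\ln(er)/u$. The function $u^{-2}(er)^{-20/u}$ increases on $(0,1]$. By (14) and (16),

$$y(\Omega)\le50r^2(er)^{-20/u}\le50r^2(er)^{-20}u^2\le\frac{u^2}{104\lambda}.$$

The last step uses $\lambda\le3200r$ and $50\cdot104\cdot3200<e^{20}$. So Lemma 6 applies again.

(ii) Let $ku<\lambda/10$. We choose a nonempty free set $B$ with

$$\Pi(h^B,y)\le50r^2e^{-(k+1)\delta/16}.$$

For $k\ge1$, Lemma 5 provides it. For $k=0$, take all facilities of multiplicity zero, or any singleton if there are none. The remaining facilities then have total weight at most $W_\Omega\le8r$. By (14), $\Pi(h^B,y)\le16er^2\le50r^2e^{-1/16}$, as required.

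Now apply (13). Terms whose last argument is nonpositive vanish. Otherwise, the integrand satisfies (16) with $k+1$ in place of $k$, on the smaller set $\Omega\setminus B$. In the first term on the right of (13), at least one weight is zero. Closing all facilities of zero weight gives a smaller form that satisfies (16) with the same $k$. By induction, both terms are nonnegative, and the claim follows.

2. By Lemma 2, $\psi(t)=\varphi(1-t)/\varphi(1)$ is convex and nonincreasing on $[0,\infty)$, and $\psi'(0)=-\lambda$. Let $h$ be the slack of an inequality of width at most $r$, and let $y$ be as in (8). Then $\langle h\rangle=\Lambda_0(h,y,1)/\varphi(1)$.

Close the facilities of zero weight, and delete the terms of $V$ with $y(S_v)\ge1$. The deletion only increases $h$, so it remains an $r$-form, and $\langle h\rangle$ is unchanged. Since all $y_i\le1$, we now have $Q_\Omega\le2W_\Omega$. Lemma 4 gives $W_\Omega\le8r$. By part 1 with $k=0$ and $u=1$, $\langle h\rangle\ge0$.

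Thus $(\hat x,\hat y)$ satisfies all valid inequalities of width at most $r$, and Lemma 1 bounds its cost. $\square$

**Corollary 1.** *There are 1-consistent instances with $n\to\infty$ on which the integrality gap $(\mathrm{Opt}-LB(r))/\mathrm{Opt}$ tends to one whenever $r\ln(er)=o(\ln^2n)$.*

**Proof.** We use the standard set covering example. Take $2s$ facilities with $f_i=1$ and one client for each $s$-element subset of them. The service cost is zero inside the subset and $s+1$ outside it, and the preferences follow the costs. Then $\mathrm{Opt}=s+1$, $LB_0\le2$, and $n\le4^s$. Apply Theorem 4. $\square$

The exponent $1/2$ in Theorem 4 cannot be lowered.

**Theorem 5.** *For all $r\ge1$ and $\kappa\ge1$, $\rho_\kappa(LB(r))\ge\max\{\kappa,\sqrt{2r}/e\}$.*

**Proof.** By Theorem 3, it suffices to obtain the ratio $\sqrt{2r}/e$ on 1-consistent instances for $r\ge3$. Let $q\ge3$ be the largest integer with $\binom q2\le r$. Then $q+1/2>\sqrt{2r}$.

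Use the construction of Section 2.2 with $m=2q$ and $f_i=1$. Let $c_{ij}=0$ for the first $q$ facilities of client $j$, and $c_{ij}=M>0$ for the others. Setting all $y_i=1/q$ shows that $LB_1\le2$.

Fix $0\le t\le q-2$ and disjoint sets $P,A\subseteq I$ with $|P|=t$ and $|A|=q$. For every real $\theta$,

$$0\le Z_P\Big(\sum_{i\in A}Z_{\{i\}}-\theta\Big)^2=2\sum_{\{i,k\}\subseteq A}Z_{P\cup\{i,k\}}+(1-2\theta)\sum_{i\in A}Z_{P\cup\{i\}}+\theta^2Z_P, \tag{17}$$

where the first sum on the right is over two-element subsets.

If $S$ is an initial segment of the list of client $j$, then $Z_S=\sum_{i\notin S}x_{ij}$ on feasible solutions. For each pair in $A$, choose a client whose list begins with $P$ and continues with this pair. Since $q\ge3$, the pairs can be ordered so that every element of $A$ comes first in at least one of them. Then (17) becomes a valid linear inequality on $\binom q2\le r$ clients, so it holds in the relaxation defining $LB(r)$.

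At a symmetric point of this relaxation, put $z_t=\sum_{s\ge t}\alpha_s$. We obtain

$$q(q-1)z_{t+2}+(1-2\theta)qz_{t+1}+\theta^2z_t\ge0.$$

For $z_t>0$, let $\varepsilon_t=1-z_{t+1}/z_t$. If $z_{t+1}>0$, the choice $\theta=qz_{t+1}/z_t$ gives

$$\varepsilon_t\ge(1-1/q)\,\varepsilon_{t+1}.$$

Suppose that $z_q=0$. The last index $s$ with $z_s>0$ then satisfies $s\le q-1$ and $\varepsilon_s=1$. Hence,

$$\eta\ge\alpha_0=\varepsilon_0\ge(1-1/q)^{q-1}.$$

The cost of a symmetric optimal point is $m\eta+nMz_q\le\mathrm{Opt}\le m$, so $z_q\to0$ as $M\to\infty$. The feasible region of the relaxation is compact and does not depend on $M$. Therefore,

$$\liminf_{M\to\infty}\frac{LB(r)}{LB_1}\ge q\Big(1-\frac1q\Big)^{q-1}\ge\frac{q+1/2}{e}>\frac{\sqrt{2r}}{e}.$$

The middle inequality follows from $(q-1)\ln(1-1/q)\ge-1+1/(2q)$. $\square$

## CONCLUSIONS

For $\kappa$-consistent instances, the strengths of the bounds are related as follows:

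$$\rho_\kappa(LB_7)=\rho_\kappa(LB_8)=\rho_\kappa(LB(1))=\max\{\kappa,2\},$$

$$\max\{\kappa,\sqrt{2r}/e\}\le\rho_\kappa(LB(r))\le\max\big\{\kappa,\ 3200\sqrt{r\ln(er)}\big\}.$$

The bound $LB_7$ of [5] thus already has the full worst-case strength of all clique and odd-hole inequalities together. Wheels with one hub can raise it to at most $\max\{\kappa,3\}$. To raise $LB_1$ by a factor $K>\max\{\kappa,2\}$ on even one instance, inequalities of width $\Omega(K^2/\ln K)$ are necessary. On suitable instances, width $O(K^2)$ suffices. These limits are compatible with the practical value of the cuts on instances where the initial gap is moderate.

A factor of order $\sqrt{\ln(er)}$ remains between Theorems 4 and 5, and we have not tried to optimize the constant 3200. Our estimates do not cover families in which both the width and the treewidth are unbounded, such as general antiweb inequalities. Nor do they cover the variant with a prescribed number of open facilities, since transformation (8) does not preserve that number.
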